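# A Factor-Two Threshold for First-Price Auto-bidding Markets with Cost-per-Click Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-bidder maximizes conversions under a budget and bounds on cost-per-click (CPC), usually with a bid that is affine in the conversion rate. When every campaign bids in this way, the prices depend on the bids. We study this market with divisible impressions and price-taking campaigns, the model of first-price pacing. An outcome must clear the market, respect all constraints and avoid unnecessary pacing.

For campaigns with a budget and a CPC cap, we give a second-order cone program under which every campaign obtains at least the conversions it could buy at market prices with half its cap. Replacing the factor two by any constant between one and two makes the problem PPAD-hard, even with a small constant additive error.

We also treat CPC floors, which are met by topping up the bill. For CPC windows of relative width $\omega<1/2$, the program secures a fraction $2\omega(1-\omega)$ of the same benchmark, and any constant fraction above $2\omega$ is PPAD-hard. The bids remain affine. In a repeated stationary market, controllers that see only their own totals reach these guarantees in time average at rate $T^{-1/2}$.

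**Keywords:** Auto-bidding, Cost-per-Click, Market Equilibrium, PPAD

## 1 Introduction

Advertisers commonly give a platform a budget and an acceptable range for CPC, and ask for as many conversions as possible. Yang, Luo, Jin and Zhu [1] formulate this task as a linear program with both an upper bound (a *cap*) and a lower bound (a *floor*) on CPC. Their algorithm BiCB bids $\alpha\cdot obj+\beta$ per click, where $obj$ is the conversion rate. It tunes $\alpha$ and $\beta$ against a forecast of cost and clicks.

That analysis takes winning prices as given. Once the algorithm serves a whole platform, the prices faced by one campaign are the bids of the others. The platform then needs parameters that are right for all campaigns at once. We ask whether they can be found efficiently, even when the traffic is known perfectly.

The existing answers depend on the auction. In second-price markets the problem is PPAD-hard with budgets alone [2, 3]. First-price pacing is the standard tractable model: its equilibrium solves a convex program of Eisenberg–Gale type [4, 5]. A cap on cost per conversion fits this program, because it only bounds the bid multiplier.

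A CPC cap behaves differently, because the campaign values conversions but is constrained in clicks. Cheap clicks let it pay for expensive conversions, so a fall in one price can raise another. We determine exactly how much slack in the cap is needed to overcome this effect.

All results concern divisible impressions and price-taking campaigns, under the equilibrium notion of Section 2. The contributions are:

1) A cone program, solvable to any accuracy in polynomial time, that yields affine bids. Each campaign without a floor does at least as well as its optimum with the cap halved.

2) A proof that the factor two is optimal unless PPAD problems can be solved in polynomial time. For every factor between one and two a solution exists, but finding one is PPAD-hard.

3) Bounds for two-sided windows, with floors met by top-up. As the relative width $\omega$ tends to zero, the best fraction of the halved-cap optimum attainable in polynomial time is $(2+o(1))\,\omega$, under the same complexity assumption.

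4) A controller that stores six running averages per campaign and reaches these guarantees in time average in a stationary market.

## 2 Formulation and Dual Analysis

There are $n$ campaigns and $m$ divisible impression types, each with unit supply. A unit of type $j$ gives campaign $i$ a total of $c_{ij}\ge0$ clicks and $v_{ij}=c_{ij}\,obj_{ij}$ conversions, where $obj_{ij}>0$. The type is *eligible* for $i$ if $c_{ij}>0$, and each campaign has an eligible type. A *bundle* is a nonnegative vector supported on eligible types. An *allocation* is a family of bundles with $\sum_i x_{ij}\le1$.

Each campaign has a budget $B>0$ and CPC bounds $0\le C_l<C_u$. The case $C_l=0$ means that there is no floor. We omit the index $i$ when discussing one campaign. The relative width of the window is $\omega=1-C_l/C_u$. Put $a=C_uc$ and, for a bundle $y$,

$$V(y)=v\cdot y,\qquad K(y)=a\cdot y,\qquad F(y)=C_l\,c\cdot y .$$

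Thus $K(y)$ and $F(y)$ are the largest and smallest payments that the window allows.

At prices $p\ge0$, the bill for $y$ is $\max\{p\cdot y,F(y)\}$. This top-up is a modeling choice. Market prices can be zero when supply is abundant, and a floor can then be met only by paying more.

For $\rho\ge1$, call a bundle $y$ *$\rho$-admissible* if

$$p\cdot y\le\min\{B,\;K(y)/\rho\}\qquad\text{and}\qquad F(y)\le B .$$

For $\rho=1$, these are exactly the bundles whose bill respects the budget and the window. A larger $\rho$ tightens the cap on market cost. As is usual for price takers, $y$ is not limited by supply.

**Definition 1.** Prices $p$ and an allocation $x$ form a *$(\rho,\psi)$-equilibrium with error $\epsilon$* if, for all $i$ and $j$:

- **(E1) Clearing.** $p_j\,(1-\sum_i x_{ij})\le\epsilon$.
- **(E2) Feasibility.** $\max\{p\cdot x_i,F_i(x_i)\}\le\min\{B_i,K_i(x_i)\}+\epsilon$.
- **(E3) No unnecessary pacing.** $(B_i-K_i(x_i))^+\,(a_{ij}-p_j)\le\epsilon$.
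- **(E4) Conversions.** $V_i(x_i)\ge\psi_iV_i(y)-\epsilon$ for every $\rho$-admissible $y$.

Here $\psi_i\in(0,1]$, and the error is zero unless stated otherwise.

Condition (E3) says that while some clicks are priced below its cap, a campaign receives enough clicks to be able to spend its budget. The factor $\rho$ enters only the benchmark (E4). The constraints in (E2) are the advertiser's own.

The definition includes the rest points of BiCB in a first-price market. With dual variables $\lambda,q_u,q_l\ge0$ and $\lambda+q_u-q_l>0$, the bid of [1] is

$$b=\frac{C_uv+(C_uq_u-C_lq_l)\,c}{\lambda+q_u-q_l}.$$

Suppose that each type is sold at the highest nonnegative bid, and that the constraints and complementary slackness hold for every campaign without top-up. Then (E1) and (E2) hold, and $C_uV(x)=\lambda B$. A $1$-admissible $y$ with bill $z$ satisfies

$$C_uV(y)\le(\lambda+q_u-q_l)\,z-q_uK(y)+q_lF(y)\le\lambda z\le\lambda B,$$

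which gives (E4). If $K(x)<B$, then $\lambda=0$ and hence $p\ge b\ge a$, which gives (E3). Such a rest point is therefore a $(1,1)$-equilibrium.

**Proposition 1.** *Every market has a $(\rho,1)$-equilibrium for every $\rho>1$. Every equilibrium with zero error attains at least half of the largest possible liquid welfare $\sum_i\min\{B_i,K_i(x_i)\}$.*

The proof uses standard arguments and is in Appendix C.

## 3 Solution based on a Cone Program

Consider first a campaign without a floor that spends its budget. Write its bid as $\alpha v+(1-\theta)a$ with $0\le\theta\le1$. Exact complementary slackness holds its CPC at $C_u$ whenever $\theta<1$. We let the target move with the bid and aim for $C_u/(1+\theta)$ instead. Then $K=(1+\theta)B$, and the budget equation $\alpha V+(1-\theta)K=B$ becomes

$$\alpha V=B\theta^2 .$$

The inequality $\alpha V\ge B\theta^2$ is jointly convex in the bid and the allocation. This is the basis of the solution.

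To cover floors as well, assign the following constants to each campaign:

| | $\kappa$ | vector $s$ | $\psi^*$ |
|---|---|---|---|
| $C_l=0$ | $1$ | $0$ | $1$ |
| $C_l>0$ | $\min\{\omega,1/2\}$ | $C_l\,c/(1-\kappa)$ | $2\kappa(1-\kappa)$ |

Put $S(y)=s\cdot y$. In both cases $s$ is a multiple of $a$, with $0\le s\le a$ and $F=(1-\kappa)S$.

A campaign has variables $\alpha\ge0$, $\theta\in[0,1]$, $g\ge0$ and $r\in\mathbb R$. Define

$$h=\theta+g,\qquad b=\alpha v+(1-\theta)a-gs,\qquad P=r-(1-\kappa)Bh .$$

Per click, the bid $b$ is affine in $obj$. With $V,K,S$ evaluated at the campaign's bundle $x$, impose

$$\alpha V\ge\kappa Bh^2,\qquad r\le B,\qquad r+\kappa Bh\le K,\qquad S\le B+\kappa Bh. \tag{1}$$

The program ranges over these variables, the allocation and the prices:

$$\min\ \ \Delta=\sum_jp_j-\sum_iP_i\qquad\text{s.t. (1) for all }i,\quad p_j\ge0,\quad p_j\ge b_{ij}\ \text{ for all }i,j. \tag{CP}$$

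It has one rotated second-order cone per campaign. Everything else is linear.

Expanding the definitions gives the identity

$$b\cdot x-P=[\alpha V-\kappa Bh^2]+\theta\,[B-r]+(1-\theta)\,[K-r-\kappa Bh]+g\,[B+\kappa Bh-S]. \tag{2}$$

The four brackets are the slacks in (1). We also have

$$\Delta=\sum_jp_j\Big(1-\sum_ix_{ij}\Big)+\sum_i(p-b_i)\cdot x_i+\sum_i(b_i\cdot x_i-P_i). \tag{3}$$

At a feasible point, every term on the right of (2) and (3) therefore lies in $[0,\Delta]$.

**Lemma 1.** *Let $K\ge S\ge0$ and $V\ge0$, with $V>0$ if $K>0$. There are $\alpha,\theta,g,r$ that satisfy (1) and make all four terms of (2) zero.*

*Proof.* Take

$$r=\min\{B,K\},\qquad \theta=\min\Big\{1,\frac{(K-B)^+}{\kappa B}\Big\},\qquad g=\Big(\frac{S-B}{\kappa B}-1\Big)^+,$$

and $\alpha=\kappa Bh^2/V$, with $\alpha=0$ if $h=0$. The first term vanishes. So does the second, because $\theta>0$ implies $r=B$.

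If $g>0$, then $\theta=1$ and $r+\kappa Bh=B+\kappa Bh=S\le K$. If $g=0$, then $r+\kappa Bh=\min\{K,(1+\kappa)B\}$. This number lies between $S$ and $K$, and it equals $K$ when $\theta<1$. In both cases the last two constraints hold and the last two terms vanish. ∎

## 4 Theoretical Analysis

**Theorem 1.** *For every market, (CP) has optimal value zero, and every optimal solution is a $(2,\psi^*)$-equilibrium. In it, each allocated type goes to highest bidders and is priced at their bid. A campaign without a floor pays exactly $\min\{B,K(x)\}$.*

*For rational data, a $(2,\psi^*)$-equilibrium with error $\epsilon$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

For a campaign without a floor, the same solution also satisfies (E4) for every $\rho\in(1,2]$, with $\psi=4(\rho-1)/\rho^2$.

**Theorem 2.** *Fix rational parameters with $\rho>1$ and $0<\psi\le1$ in either of the following cases.*

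- *(A) No campaign has a floor, $\psi=1$ and $\rho<2$.*
- *(B) All windows have relative width $\omega\in(0,1)$, and $\psi>\omega\max\{\rho,\,1/(1-\omega)\}$.*

*There is a constant $\epsilon>0$ such that finding a $(\rho,\psi)$-equilibrium with error $\epsilon$ is PPAD-hard. This holds even if all caps are equal, each campaign has two eligible types, and each type is eligible for at most four campaigns.*

The proofs are in Appendices A and B. Case (A) shows that the factor in Theorem 1 is exact. Case (B) shows that floors add a separate obstacle: for any fixed $\rho$ and $\psi$, sufficiently narrow windows make the problem hard.

For $\rho=2$ and $\omega<1/2$, the attainable fraction lies between $2\omega(1-\omega)$ and $2\omega$. The example window $[1.2,\,2]$ of [1] has $\omega=0.4$. For it, the fraction $0.48$ is attainable and every constant above $0.8$ is hard.

To see why the threshold is two, consider a campaign that buys nearly worthless clicks in order to afford a valuable type. When those clicks go from the cap price to being free, an amount $B$ is released for the valuable type. Meanwhile the campaign's click purchases can grow from $B/C_u$ to at most about $\rho B/C_u$. This change is worth $(\rho-1)B$ at the cap. A competitor can thus redirect $B$ by spending about $(\rho-1)B$. For $\rho<2$ the campaign amplifies money, and such amplifiers can simulate circuits.

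## 5 Implementation

The program can also be solved through the auctions themselves. Suppose that the same market repeats in each round and that $B$ is the budget per round. Each type with a positive bid is sold to highest bidders at their bid, with arbitrary ties. The other types have price zero and stay unsold.

A campaign chooses $u=(\alpha,\theta,g)$ in a box $U=[0,A]\times[0,1]\times[0,A]$. It then observes its own totals $(V,K)$, which lie in the triangle

$$Y=\{(V,K):\ 0\le K\le K_{\max},\ \ \nu K\le V\le\nu'K\}.$$

Here $K_{\max}=\sum_ja_j$, and $\nu,\nu'$ are the least and greatest values of $obj_j/C_u$. The choice in Lemma 1 has $h\le K/(\kappa B)$, so it lies in $U$ if we take

$$A=2+\frac{K_{\max}}{\kappa B\min\{1,\nu\}}.$$

The *record* of a round is

$$z(u,V,K)=\big(\alpha,\ \theta,\ g,\ V,\ K,\ \ b\cdot x+(1-\kappa)Bh\big).$$

Its last entry plays the role of $r$, so that $P$ is the payment in that round. Since $S$ is a fixed multiple of $K$, the record is affine in $u$ and affine in $(V,K)$. Let $Z\subset\mathbb R^6$ be the closed convex set defined by (1), $u\in U$ and $V\ge0$.

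**Algorithm 1** (Blackwell's approachability rule [6] for $Z$). Start with any $u\in U$. After each round:

1. Update the average record $\bar z$.
2. Compute the Euclidean projection $\pi$ of $\bar z$ on $Z$.
3. Choose the next $u\in U$ to minimize $\max_{(V,K)\in Y}\langle\bar z-\pi,\,z(u,V,K)\rangle$.

Step 3 is a linear program of constant size.

**Theorem 3.** *Let $R\ge2$ bound $n$ and $m$, and let all nonzero data and all widths $\omega_i$ lie in $[1/R,R]$. Suppose that every campaign runs Algorithm 1 for $T$ rounds.*

*Then, for some $\epsilon_T=R^{O(1)}/\sqrt T$, the average prices and allocation are within distance $\epsilon_T$ of a $(2,\psi^*)$-equilibrium with error $\epsilon_T$. Each campaign's average auction payment is within $\epsilon_T$ of its market cost in that equilibrium.*

## 6 Discussion

Yang et al. [7], Aggarwal, Badanidiyuru and Mehta [8] and He et al. [9] derive affine bids by duality, and [1] adds the floor. Aggarwal et al. also prove that equilibria attain half of the optimal liquid welfare. Proposition 1 reuses their argument. Under CPC caps this measure does not involve conversions, which is why we require (E4).

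Conitzer et al. [5] establish the tractability of first-price pacing with budgets. Chen, Kroer and Kumar [2] prove hardness for second-price pacing, Liu [3] gives tight inapproximability there, and Hansen, Li and Nie [10] treat generalized second-price auctions. Those reductions use losing bids that set prices. Theorem 2 locates a source of hardness in the advertiser's constraint itself. We know of no earlier sharp threshold for markets with CPC constraints.

A floor limits a campaign to $B/C_l$ clicks. This relates our model to the matching market of Hylland and Zeckhauser [11], which is PPAD-hard at inverse-polynomial error [12]. Braverman, Liu, Xue and Zhou [13] obtain constant-error hardness for it conditionally, and unconditionally when buyers cannot spend on worthless goods. Our eligibility restriction is similar. Tröbst and Vazirani [14] obtain a different factor-two guarantee in that market, for envy under Nash bargaining.

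Two older ideas lie behind the proofs. Hildenbrand [15] showed that dispersed incomes restore the law of demand. The moving CPC target has a similar effect with a single bid. Chen, Paparas and Yannakakis [16] showed that non-monotone demand leads to PPAD-hardness. Our reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [17].

The results have limits. The lower bound uses (E3), eligibility and campaign-specific click rates. Campaigns are price takers, and the algorithms do not apply to second-price payments. For a campaign with a floor, top-up can be a large part of the bill. Theorem 3 concerns time averages, and we report no experiments.

## 7 Conclusion

In first-price markets with price-taking campaigns, a factor of two in the CPC cap separates a convex program from PPAD-hardness. The tractable side needs no new bid formula, only a CPC target that moves with the intercept of the bid. Narrow two-sided windows reduce the efficiently attainable share of conversions in proportion to their width. The exact share for a fixed width remains open.

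## References

[1] B. Yang, R. Luo, J. Jin, H. Zhu. Lightweight auto-bidding based on traffic prediction in live advertising. KDD 2025.

[2] X. Chen, C. Kroer, R. Kumar. The complexity of pacing for second-price auctions. *Mathematics of Operations Research*, 2024.

[3] Z. Liu. Tight inapproximability of pacing and throttling equilibria in second-price auctions. arXiv:2608.16682, 2026.

[4] E. Eisenberg, D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics*, 1959.

[5] V. Conitzer et al. Pacing equilibrium in first price auction markets. *Management Science*, 2022.

[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

[7] X. Yang et al. Bid optimization by multivariable control in display advertising. KDD 2019.

[8] G. Aggarwal, A. Badanidiyuru, A. Mehta. Autobidding with constraints. WINE 2019.

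[9] Y. He et al. A unified solution to constrained bidding in online display advertising. KDD 2021.

[10] K. A. Hansen, Y. Li, X. Nie. Complexity of autobidding equilibria in GSP sponsored shopping. arXiv:2610.13716, 2026.

[11] A. Hylland, R. Zeckhauser. The efficient allocation of individuals to positions. *Journal of Political Economy*, 1979.

[12] T. Chen, X. Chen, B. Peng, M. Yannakakis. Computational hardness of the Hylland–Zeckhauser scheme. SODA 2022.

[13] M. Braverman, J. Liu, E. Xue, C. Zhou. Hardness of approximate Hylland–Zeckhauser equilibria. arXiv:2606.00951, 2026.

[14] T. Tröbst, V. V. Vazirani. Cardinal-utility matching markets: the quest for envy-freeness, Pareto-optimality, and efficient computability. EC 2024.

[15] W. Hildenbrand. On the "law of demand". *Econometrica*, 1983.

[16] X. Chen, D. Paparas, M. Yannakakis. The complexity of non-monotone markets. *Journal of the ACM*, 2017.

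[17] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. *Journal of the ACM*, 2024.

[18] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

# APPENDIX

## A Proof for Theorems 1 and 3

**Lemma 2.** *A feasible point of (CP) with value $\Delta$ is a $(2,\psi^*)$-equilibrium with error $\Delta\max\{1,\max_{ij}a_{ij}\}$.*

*Proof.* Condition (E1) follows directly from (3).

*Condition (E2).* By (3) and (1),

$$0\le p\cdot x\le P+\Delta\le\min\{B,K\}-(1-\kappa)Bh+\Delta .$$

This bounds the market cost and also gives $(1-\kappa)Bh\le B+\Delta$. Hence

$$F=(1-\kappa)S\le(1-\kappa)B+\kappa(1-\kappa)Bh\le B+\Delta .$$

The inequality $F\le K$ always holds.

*Condition (E3).* Suppose $K<B$. Since $r\le K$ and $S\le K$, the second and fourth brackets of (2) are at least $B-K$. Thus $h(B-K)\le\Delta$. Moreover,

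$$a_j-p_j\le a_j-b_j\le\theta a_j+gs_j\le ha_j .$$

It follows that $(B-K)(a_j-p_j)\le a_j\Delta$.

*Condition (E4).* Let $y$ be $2$-admissible and put $e=\max\{p\cdot y,\,S(y)/2\}$. Then $e\le K(y)/2$. We also have $e\le\kappa B/\psi^*$, by the following cases.

- Without a floor, $e=p\cdot y\le B$.
- With a floor and $\kappa=1/2$, $e=\max\{p\cdot y,F(y)\}\le B$.
- With a floor and $\kappa=\omega$, we have $s=a$, so $e=S(y)/2\le B/(2(1-\kappa))$.

Using $b\le p$, we obtain

$$\alpha V(y)\le p\cdot y-(1-\theta)K(y)+gS(y)\le e\,(2h-1)\le e\,h^2\le\frac{\alpha V(x)}{\psi^*}.$$

If $\alpha>0$, this is (E4) with no error. If $\alpha=0$, then (1) forces $h=0$, so $p\ge a$. Then $K(y)\le p\cdot y\le K(y)/2$, and $y=0$. ∎

Now take a campaign without a floor and a $\rho$-admissible $y$, with $1<\rho\le2$. The same argument gives

$$\alpha V(y)\le B\,(1-\rho+\rho h)^+\le\frac{\rho^2}{4(\rho-1)}\,Bh^2,$$

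where the last step is the arithmetic–geometric mean inequality. Again $\alpha=0$ forces $y=0$. This proves the remark after Theorem 1.

**An interior point.** Give every campaign an amount $\xi$ of each eligible type, with $n\xi\le1/2$ and $S_i\le B_i/2$. Put $\alpha=1$ and $r=-2B$. Take $\theta=g=\zeta\le1/4$ such that $\kappa Bh^2\le V/2$, and put $p_j=1+\max_i|b_{ij}|$.

Both $\xi$ and $\zeta$ can be chosen of size $R^{-O(1)}$. Every constraint then has slack $R^{-O(1)}$. Call this point $X^0$. For some $\eta=R^{-O(1)}$, the ball of radius $\eta$ around $X^0$ is feasible. Likewise, the ball of radius $\eta$ around each campaign's vector $z^0=(\alpha,\theta,g,V,K,r)$ lies in $Z$.

We use the following observation. Suppose that a convex set contains the ball of radius $\eta$ around $z^0$, and also contains $z+d$ with $\|d\|\le\delta$. For $\chi=\delta/(\delta+\eta)$, it then contains

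$$(1-\chi)z+\chi z^0=(1-\chi)(z+d)+\chi\,(z^0-\eta d/\delta). \tag{4}$$

**Proof of Theorem 3.** By Lemma 1, for every $(V,K)\in Y$ some $u\in U$ has $z(u,V,K)\in Z$. Every $z\in Z$ satisfies $\langle\bar z-\pi,z-\pi\rangle\le0$. The record is affine in each argument, and $U$ and $Y$ are compact and convex. By the minimax theorem, the choice in Step 3 therefore satisfies

$$\langle\bar z-\pi,\ z(u,V,K)-\pi\rangle\le0\qquad\text{for all }(V,K)\in Y .$$

Let $d_t$ be the distance from the average of the first $t$ records to $Z$. The set of possible records has diameter $D=R^{O(1)}$ and meets $Z$. Hence $\|z^t-\pi\|\le2D$, and

$$t^2d_t^2\le\|(t-1)(\bar z-\pi)+(z^t-\pi)\|^2\le(t-1)^2d_{t-1}^2+4D^2 .$$

So $d_T\le\delta:=2D/\sqrt T$.

Let $\bar X$ be the time average of all variables of (CP). In each round the supply and price constraints hold, and $\sum_jp_j=\sum_iP_i$. These relations are linear, so $\bar X$ satisfies them and has objective value zero.

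By (4), applied to each campaign's set $Z$, the point $(1-\chi)\bar X+\chi X^0$ is feasible. Its distance from $\bar X$ and its objective value are both at most $R^{O(1)}/\sqrt T$. Lemma 2 gives the equilibrium claim.

Finally, a campaign's average payment is the value of $P_i$ at $\bar X$. At a feasible point, $0\le p\cdot x_i-P_i\le\Delta$ by (3). This gives the claim on payments. ∎

**Proof of Theorem 1.** The feasible points just constructed are bounded, and their values tend to zero. The feasible set is closed and $\Delta\ge0$ on it, so the minimum is zero. Lemma 2 shows that optimal solutions are equilibria. By (3), $p_j=b_{ij}$ whenever $x_{ij}>0$.

Consider a campaign without a floor at an optimal solution. It pays $P=r$, and the fourth term of (2) forces $g=0$. If $\theta>0$, then $r=B\le K$. If $\theta=0$, then $r=K\le B$.

For the running time, $\log R$ can be taken polynomial in the input length. Restrict (CP) to a box of radius $R^{O(1)}$ that contains an optimal solution and the ball around $X^0$. The resulting convex body has a polynomial-time separation oracle.

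For such a body, the ellipsoid method [18] returns a point within $\delta$ of the body whose value is within $\delta$ of the optimum. It takes time polynomial in the input length and $\log(1/\delta)$. By (4), we can turn this into a feasible point of value at most $R^{O(1)}\delta$. Lemma 2 completes the proof. ∎

## B Proof for Theorem 2

A Pure-Circuit instance consists of nodes and gates, where each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [17]. We may assume that each node feeds at most one gate. Otherwise, give each gate that reads the node its own leaf of a tree of PURIFY gates.

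**Constants.** All caps equal $1$. Put $w=1/(1-\omega)$, with $w=\infty$ in case (A). Let $\mu=\min\{1,w/\rho\}$ and $G=\psi\mu$.

In case (A), $G=1$ and $\rho<1+G$. In case (B), the hypothesis says that $w<1+G$. Choose a rational $\sigma<1+G$ with $\sigma>\rho$ in case (A) and $\sigma>w$ in case (B). Then choose rationals $\gamma>1$ and $t\in(0,1)$ such that

$$\sigma-G/\gamma^2<1,\qquad 1-\rho t>1/\gamma. \tag{5}$$

The rational error $\epsilon$ is chosen last and is sufficiently small. Constants in $O(\cdot)$ depend on neither $\epsilon$ nor the circuit.

**Links.** Every campaign will be a *link* with a budget $B$ and a threshold $\tau$. It has two eligible types:

- an *input* type, with $\tau$ clicks and $\epsilon$ conversions per unit;
- an *output* type, with $\epsilon$ clicks and one conversion per unit.

Budgets and thresholds come from a fixed finite set, and each type is eligible for at most four links. By (E1) and (E2), all prices are therefore $O(1)$.

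Fix an equilibrium with error $\epsilon$. For a given link, write $p,x$ for the price and the purchased amount of its input, and $p',x'$ for those of its output. Let $M=p'x'$. Call the link *on* if $M\ge GB/\gamma$, and *off* if $M\le\sqrt\epsilon$.

**Lemma 3.** *Every link satisfies*

$$M\le B-px+\epsilon,\qquad M\le(\tau-p)^++2\epsilon, \tag{6}$$

$$M\ge GB\,(1-\rho p/\tau)-O(\epsilon). \tag{7}$$

*In particular, it is off if $p\ge\tau$ and on if $p\le t\tau$.*

*Proof.* Condition (E2) gives $px+M\le\min\{B,\ \tau x+\epsilon x'\}+\epsilon$, which implies (6).

Put $W=\mu B(1-\rho p/\tau)$. If $W\le0$, then (7) is trivial. Otherwise, consider the bundle with output and input amounts

$$y'=\min\{2/\psi,\ W/p'\},\qquad y=(\rho\mu B-\epsilon y')/\tau\ge0,$$

where $W/0=\infty$. It has $\rho\mu B\le wB$ clicks and costs at most $\rho\mu Bp/\tau+W=\mu B$. It is therefore $\rho$-admissible.

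By (E4), $x'\ge\psi y'-2\epsilon$. Since $x'\le1$, we cannot have $y'=2/\psi$. Hence $p'>0$ and $y'=W/p'$. This gives $M\ge\psi W-2\epsilon p'$, which is (7). The last assertion follows from (5), (6) and (7). ∎

**Lemma 4.** *Suppose that a type is eligible for exactly two links. It is the output of a first link with budget $B/\gamma$, and the input of a second link with budget $B$ and threshold $\tau=\sigma B$. If the first link is off, the second is on. If the first is on, the second is off.*

*Proof.* The symbols $p,x,M$ refer to the second link.

Suppose that the first link is off. By (E1), $p(1-x)\le\sqrt\epsilon+\epsilon$. In case (A), (6) and (7) then give

$$B-\rho p/\sigma-O(\epsilon)\le M\le B-p+O(\sqrt\epsilon).$$

Since $\rho<\sigma$, it follows that $p=O(\sqrt\epsilon)$. In case (B), the bound on $F$ in (E2) gives $\tau x/w\le B+\epsilon$. Thus $x\le w/\sigma+O(\epsilon)$ is bounded away from $1$, and again $p=O(\sqrt\epsilon)$. In both cases $p\le t\tau$, so the second link is on.

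Suppose now that the first link is on. If $p\ge\tau$, Lemma 3 applies. Otherwise the first link spends at least $GB/\gamma^2$ at a price below $\sigma B$. It therefore takes at least $G/(\gamma^2\sigma)$ of the type. The second link then has

$$K\le\tau x+\epsilon\le(\sigma-G/\gamma^2)B+\epsilon .$$

By (5), $B-K$ is at least a positive constant. Condition (E3) gives $\tau-p=O(\epsilon)$, and (6) gives $M=O(\epsilon)$. The second link is off. ∎

**Wires.** Put $B_0=t^2/4$. A *wire* is a chain of links numbered $0,\dots,N$, joined by fresh types as in Lemma 4. Link $k$ has budget $\gamma^kB_0$. For $k\ge1$, its threshold is $\sigma\gamma^kB_0$. Link $0$ has threshold $1$ or $t$.

We take $N$ to be the least even or the least odd positive integer with $G\gamma^{N-1}B_0\ge1$. By Lemma 4, if the first link is on or off, the last link has the same state in an even wire and the opposite state in an odd wire.

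**The market.** Create one type for each circuit node.

- For a NOR gate, run an even wire with first threshold $1$ from each input node to the output node.
- For a PURIFY gate, run an odd wire from the input node to each output node. One has first threshold $1$ and the other has first threshold $t$.

At most two wires enter each node type, and at most two leave it. The market has size linear in the circuit.

Assign a node the value $0$ if its price is at least $1$, the value $1$ if its price is at most $t^2$, and $\bot$ otherwise. This assignment has three properties.

1. At a node of value $0$, the first links of outgoing wires are off. At a node of value $1$, they are on. This follows from Lemma 3.
2. If the last link of some incoming wire is on, it spends at least $1$ on the node's type. The node then has value $0$.
3. If the last links of all incoming wires are off, (E1) and (E2) bound the price by $2B_0+O(\sqrt\epsilon)\le t^2$. The node then has value $1$.

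Consider a NOR gate. If some input has value $1$, its even wire ends in a link that is on, so the output is $0$. If both inputs have value $0$, both wires end in links that are off, so the output is $1$.

Consider a PURIFY gate. Its odd wires copy an input in $\{0,1\}$ to both outputs. For an arbitrary input price $p$, either $p\le t$ or $p\ge t$. In the first case, the first link with threshold $1$ is on, and its wire gives an output of $1$. In the second case, the first link with threshold $t$ is off, and its wire gives an output of $0$. At least one output is therefore in $\{0,1\}$.

The assignment solves the Pure-Circuit instance. ∎

## C Proof for Proposition 1

**Existence.** Fix $\delta\in(0,1)$ and let $\Pi=\sum_i(B_i+1)$. At prices $p\in[0,\Pi]^m$, let each campaign maximize $V$ over the bundles $y\in[0,2]^m$ with

$$F(y)\le B,\qquad p\cdot y\le\min\{B,K(y)\}+\delta .$$

This set is compact and convex. It varies continuously with $p$, because $y=0$ satisfies the price constraint strictly. Let a further player choose $p$ to maximize $\sum_jp_j(\sum_ix_{ij}-1)$. Kakutani's theorem gives a fixed point $(p^\delta,x^\delta)$.

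An overdemanded type would have price $\Pi$, which the campaigns cannot afford. An underdemanded type has price zero. So $x^\delta$ is an allocation and (E1) holds with no error. The bound $y\le2$ is slack at $x^\delta$, so by convexity each $x_i^\delta$ remains optimal when that bound is removed.

Let $(p,x)$ be a limit along a sequence $\delta\to0$. It satisfies (E1) and (E2).

Suppose that $K_i(x_i)<B_i$ and $p_j<a_{ij}$. For small $\delta$, campaign $i$ could add a little of type $j$ to $x_i^\delta$, stay feasible and gain conversions. This contradiction proves (E3).

Let $y\ne0$ be $\rho$-admissible at $p$, and let $0<\eta<1$. Since $\rho>1$, the bundle $(1-\eta)y$ satisfies the budget and the cap strictly at $p$. It is thus feasible at $p^\delta$ for small $\delta$, so $V_i(x_i)\ge(1-\eta)V_i(y)$. Letting $\eta\to0$ proves (E4).

**Welfare.** Let $(p,x)$ be an equilibrium with zero error and let $y$ be any allocation. By (E3), each campaign has $K_i(x_i)\ge B_i$ or $a_i\le p$. In either case,

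$$\min\{B_i,K_i(y_i)\}\le\min\{B_i,K_i(x_i)\}+p\cdot y_i .$$

By (E1) and (E2),

$$\sum_ip\cdot y_i\le\sum_jp_j=\sum_ip\cdot x_i\le\sum_i\min\{B_i,K_i(x_i)\}.$$

Summing the first inequality over $i$ gives the factor two. ∎
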